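\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inP}{\stackrel{\mathcal P}{\to}}

\title{An Elementary Proof that Removing Principal Components\\
Restores the Irrepresentable Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common factors among the explanatory variables can prevent the Lasso from
selecting the right model. The main theorem of Han, Fang and Tang (2021) says
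that the Irrepresentable Condition is restored once the leading principal
components are projected out. Its proof rests on the estimation theory of
large factor models. We replace that theory by a short deterministic lemma,
which uses only Weyl's inequality and one matrix identity. No factor, loading
or eigenvector is estimated. The argument needs fewer moment conditions and
allows more active variables. Examples show that the scaling and growth
conventions implicit in the original proof cannot be omitted.
\end{abstract}

\section{Introduction}\label{s1}

Variable selection in high dimensions is hardest when inactive variables
closely resemble active ones. Consider the linear model
\[
Y=X\beta_0+\varepsilon,
\]
where $X$ is $n\times p$ and $\beta_0$ is supported on a set $S$ of size $k$,
$1\le k<p$. Whether the Lasso \citep{Tib96} recovers $S$ is governed by the
Irrepresentable Condition \citep{ZY06}, which can fail when a few latent
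factors drive all the columns of $X$.

One response is to transform the design first. \citet{JR15} equalize its
singular values, while \citet{KS11} and \citet{FKW20} separate estimated
factors from the rest of the design. \citet{HFT21}, henceforth HFT, replace
$X$ by $(I-P_Z)X$, where $P_Z$ projects onto the columns of an $n\times q$
matrix $Z$. They call the procedure PROD. Their Theorem~1, which we take as
their main theorem, states that the new design satisfies the Irrepresentable
Condition when $X$ follows a factor model and $Z$ holds its leading principal
components. Their Theorem~3 treats uncorrelated idiosyncratic components and
growing $k$. Both proofs import their key estimate from \citet{FLM11,FLM13}.

In this paper we prove the two results together, including that estimate. The
idea is that a positive semidefinite matrix with bounded diagonal forces the
projection onto its eigenvalues of order $p$ to have entries of order $1/p$.
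This applies separately to the sample covariance matrix and to the covariance
matrix of the common component. The error of principal component analysis
splits into three terms, each containing one of the two projections, so the
projections never have to be compared with each other.

The original statements need some care. The proof in HFT passes to the
correlation matrix of the new design, and it relies on growth conditions that
their theorems do not list. Without these conventions the theorems are false.
Our Theorem~\ref{main} makes both explicit, covers the whole range of
$(n,p,k)$ in which the original proof applies, and also determines the
behavior of the unscaled design. Three other claims of HFT, namely their
Theorems~2 and~4 and the second part of their Theorem~5, do not hold as
stated, and we explain why.

Section~\ref{s2} contains the results and examples. Section~\ref{s3} compares
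the argument with earlier ones and records what it borrows. The assumptions
and all proofs are in the Appendix.

For a matrix $A$, we write $A'$ for the transpose, $\|A\|_{\max}$ for the
largest absolute entry, $\|A\|_1$ for the largest absolute column sum, and
$\|A\|_2$ for the spectral norm. Thus
$\|AB\|_{\max}\le\|A\|_{\max}\|B\|_1$, and $\|A\|_1\le m\|A\|_{\max}$ if $A$
has $m$ rows. If $A$ is symmetric, then $\|A\|_2\le\|A\|_1$, its eigenvalues
are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $A_{[s]}$ is the sum of the
first $s$ terms of its spectral decomposition. We write $A\preceq B$ if $B-A$
is positive semidefinite, and $\one$ for a vector of ones. The constant $C$
does not depend on $(n,p,k)$ and may change from line to line.

\section{Methodology and Main Results}\label{s2}

\subsection{Irrepresentable Condition}

For a $p\times p$ covariance or Gram matrix $G$, put
\[
\iota(G)=\|G_{SS}^{-1}G_{SS^c}\|_1=\max_{j\notin S}\|G_{SS}^{-1}G_{Sj}\|_1,
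\]
with $\iota(G)=\infty$ if $G_{SS}$ is singular. Multiplying $G$ by a positive
number does not change $\iota(G)$.

\begin{condition}[Irrepresentable Condition with margin $\gamma>0$]\label{ir}
The design matrix $M$ satisfies $\iota(M'M)\le1-\gamma$.
\end{condition}

Let $G^\circ=(G_{ij}/\sqrt{G_{ii}G_{jj}})$ be the correlation matrix of $G$.
Scaling the columns of $M$ to a common length replaces $\iota(M'M)$ by
$\iota((M'M)^\circ)$.

\subsection{PROD with Least Important Components}

Suppose that the rows of $X$ are independent copies of
\begin{equation}\label{fm}
(X_1,\dots,X_p)'=Bf+K,
\end{equation}
where $f$ is a vector of $s$ factors, $B$ is a $p\times s$ loading matrix, and
the idiosyncratic vector $K=(K_1,\dots,K_p)'$ has covariance $\Sigma_K$. Let
the columns of $Z$ be the $s$ leading left singular vectors of $X$, and let
$\hS=X'X/n$. By the singular value decomposition, the new design has Gram
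matrix
\[
R=n^{-1}X'(I-P_Z)X=\hS-\hS_{[s]}.
\]
Let $r=\min(r_1,r_2,2)$, where $r_1,r_2$ are the tail exponents of $K$ and $f$
in Assumption~\ref{a3}, so that $r=2$ is the sub-Gaussian case. Define
\[
\delta=\frac1p+\sqrt{\frac{\log p}{n}}+\frac{(\log p)^{2/r}}{n}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} in the Appendix hold, and let the
off-diagonal entries of $\Sigma_K^\circ$ be at most $c/(2k-1)$ in absolute
value, for a constant $0\le c<1$. If $k\delta\to0$, then
\begin{equation}\label{concl}
\iota(R^\circ)=\iota(\Sigma_K^\circ)+O_p(k\delta),\qquad
\iota(R)=\iota(\Sigma_K)+O_p(k\delta),\qquad
\iota(\Sigma_K^\circ)\le c.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] For any fixed $\gamma<1-c$, the design $(I-P_Z)X$, with columns
scaled to a common length, satisfies Condition~\ref{ir} with probability
tending to one. The unscaled design does so for any fixed
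$\gamma<1-\limsup\iota(\Sigma_K)$, and hence for any $\gamma<1-c$ when the
$K_j$ have equal variances.
\item[(b)] If $\Sigma_K$ is diagonal, then $\iota(R)=O_p(k\delta)=o_p(1)$,
without any scaling.
\end{enumerate}
\end{theorem}

Part (a) is Theorem~1 of HFT, and part (b) is their Theorem~3. The latter also
notes that $\iota(X'X)>0$ whenever $X_S'X_{S^c}\ne0$, which is immediate from
the definition of $\iota$.

To compare the growth conditions, observe that the last term of $\delta$ can
be dropped if $r=2$ or if $\log p=O(n^{r/4})$. The second case includes the
setting of \citet[Theorem~3.1]{FLM13}, on which the original proof depends and
whose hypotheses imply $\log p=o(n^{r/6})$. In either case, $k\delta\to0$ means
\[
k=o(p)\qquad\text{and}\qquad k^2\log p=o(n).
\]
The proof of Theorem~1 in HFT needs $k=o(p^{1/2})$ and $k^2\log p=o(n)$, in
order that the error in each correlation be negligible against $1/(2k-1)$.
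Their Theorem~3 assumes $k=o(p^{1/3})$ and $k^3\log p=o(n)$. Its rate
$k^{3/2}(p^{-1/2}+\sqrt{\log p/n})$ improves here to
$k(p^{-1}+\sqrt{\log p/n})$.

\subsection{The Role of Scaling and Growth Conditions}\label{sex}

In the following examples $s=1$, $B=\one$, and $f$ is independent of $K$. All
three satisfy Assumptions 1--4 of HFT.

\begin{example}[Scaling]\label{e1}
Let the variables be Gaussian, $p=n$ and $S=\{1\}$. Let $\Sigma_K$ be block
diagonal with blocks
$\left(\begin{smallmatrix}1&2\\2&16\end{smallmatrix}\right)$ and $I_{p-2}$.
The correlation bound holds with $c=1/2$, but $\iota(R)\inP2$. Thus a bound on
correlations alone does not give Condition~\ref{ir} for the unscaled design.
\end{example}

\begin{example}[Dimension]\label{e2}
Let $f\sim N(0,1)$ and $K\sim N(0,I_p)$, with $p$ and $k$ fixed. Then
\[
\iota(X'X)\inP\frac{k}{k+1},\qquad \iota(R)\inP\frac{k}{p-k}.
\]
Hence the term $k/p$ in \eqref{concl} has the right order. For $p\le2k$, PROD
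destroys a condition that the original design satisfied. This contradicts
Theorem~2 of HFT, according to which the second limit is smaller than the
first.
\end{example}

\begin{example}[Tails]\label{e3}
Let $S=\{1\}$ and $p=\lceil e^{\sqrt n}\rceil$. Let $f,K_1,\dots,K_p$ be
independent and symmetric, each equal to zero with probability $1/2$. Let
$|K_j|=n^2$ with probability $\pi_n=\exp(-n^{1/4})$, and let all remaining
values be $\pm1$. Then $\Sigma_K$ is a multiple of the identity,
$k=o(p^{1/3})$ and $k^3\log p=o(n)$, yet $\iota(R)\inP\infty$. So Theorem~3 of
HFT needs some growth condition that involves the tail exponent.
\end{example}

\subsection{PROD with Random Generations}

HFT also consider a matrix $Z$ drawn independently of $X$. This choice leaves
the limit of $\iota$ unchanged.

\begin{proposition}\label{rg}
Let $p$ and $S$ be fixed. Let the rows of $X$ be independent draws from a fixed
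distribution with mean zero, positive definite covariance $\Sigma$ and finite
fourth moments. If $Z$ has rank $q$, is independent of $X$, and
$n-q\to\infty$, then $\iota(X'(I-P_Z)X)\inP\iota(\Sigma)$.
\end{proposition}

Theorems~4 and~5 of HFT give the limit $(1-\xi)\iota(\Sigma)$ instead, where
$\xi=\lim q/n$. For a counterexample to both, take $0<\xi<1$, $S=\{1\}$ and
Gaussian rows with $\Sigma_{ij}=2^{-|i-j|}$. Then $\iota(\Sigma)=1/2$ for all
$p$, while Proposition~\ref{rg}, applied to the first two columns, gives
$\iota(X'(I-P_Z)X)\ge1/2-o_p(1)$. The discrepancy comes from the Woodbury
expansion in their appendix, which omits the term
$(X_S'X_S)^{-1}X_S'P_ZX_S(X_S'X_S)^{-1}X_S'x_j$, where $x_j$ is the $j$th
column of $X$.

\section{Discussions}\label{s3}

\subsection{Comparison with Earlier Proofs}

The substance of Theorem~\ref{main} is the bound
$\|R-\Sigma_K\|_{\max}=O_p(\delta)$. We know of two earlier routes to bounds
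of this kind.

The first, on which HFT rely, follows \citet{Bai03} and \citet{FLM13}. One
expands the estimated factors around a data-dependent transformation of the
true ones and bounds each term of the expansion. One then controls the
transformation, the loadings and the residuals in turn. \citet{BN20} shorten
the analysis of factors and loadings by working with matrix norms. The
improvement from $p^{-1/2}$ to $p^{-1}$ in the rate for the residual
covariances is also known; see \citet{Liao16}.

The second route proves that the sample eigenvectors, suitably aligned, are
entrywise close to the population ones. \citet{BC20} use the Davis--Kahan
theorem followed by a row-by-row refinement, assuming distinct eigenvalues.
\citet{FWZ18}, whose approach is closest to ours, prove a deterministic
$\ell_\infty$ eigenvector perturbation theorem. It is more general than our
Lemma~\ref{det}, since it does not assume positive semidefiniteness, and its
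proof is much longer.

Lemma~\ref{det} uses positive semidefiniteness to skip the comparison of
eigenvectors altogether. It needs no alignment matrix, no $\sin\Theta$ theorem
and no gaps among the leading eigenvalues. We have not seen this argument
elsewhere, but its ingredients are known. Treating $\hS$ as a low-rank matrix
plus a perturbation with controlled row sums is taken from \citet{FWZ18}. That
bounded variances force the leading eigenvectors to have small entries appears
in \citet[Theorem~1]{KS11}, who also study the scaled version of the design
$(I-P_Z)X$, and in \citet[equation~(15)]{BC20}. The splitting \eqref{split} is
a form of the tangent space decomposition used in matrix completion
\citep{CR09}. The bound $\iota(\Sigma_K^\circ)\le c$ is the coherence criterion
of \citet[Corollary~2]{ZY06}. Lemma~\ref{conc} is standard
\citep[see][]{KC22}, and we include the usual truncation proof for
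completeness.

\subsection{Other Sampling Schemes}

Independence and the tail conditions enter the proof of Theorem~\ref{main}
only through the bound on $\|\hS-\E\hS\|_{\max}$ in Lemma~\ref{conc}. If this
quantity is $O_p(\eta)$ for some other reason, for instance under mixing, then
the theorem holds with $\delta=1/p+\eta$. Centering the columns at their sample
means is also harmless. It changes the entries of $\hS$ uniformly by
$O_p(\delta^2)$, as the proof of Lemma~\ref{conc} shows when applied to $X_j$
in place of $X_iX_j-\Sigma_{ij}$.

\appendix

\section{Proofs for Theorem \ref{main} and Proposition \ref{rg}}

Theorem~\ref{main} uses the following assumptions on model \eqref{fm}.

\begin{assumption}\label{a1}
The $n$ copies of $(f,K)$ are independent and identically distributed, with
mean zero and $\E fK'=0$. The number $s$ and the positive definite matrix
$\Sigma_f=\E ff'$ are fixed.
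\end{assumption}

\begin{assumption}\label{a2}
$\lambda_s(B'B)\ge p/C$, $\|B\|_{\max}\le C$, $\|\Sigma_K\|_1\le C$, and
$\min_j\E K_j^2\ge1/C$.
\end{assumption}

\begin{assumption}\label{a3}
There are constants $r_1,r_2>0$ such that, for all $j$, $l$ and $t>0$,
\[
\PP(|K_j|>t)\le C\exp(-t^{r_1}/C),\qquad \PP(|f_l|>t)\le C\exp(-t^{r_2}/C).
\]
\end{assumption}

Assumption~\ref{a1} is the sampling model of HFT. The nondegeneracy of
$\Sigma_f$ is part of the framework that they take from \citet{FLM13}, where
$\Sigma_f=I$. Assumptions \ref{a2} and \ref{a3} follow, for large $p$, from
their Assumptions 2, 3 and 4(i). We do not use their Assumptions 1, 4(ii) and
4(iii).

\begin{lemma}\label{det}
Let $A$ and $L$ be positive semidefinite $p\times p$ matrices with diagonal
entries at most $a$. Suppose that $L$ has rank $s<p$, and put
$\lambda=\lambda_s(L)$, $\mu=2ap/\lambda$ and $E=A-L$. If
$\|E\|_1\le\lambda/2$, then
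\[
\|A_{[s]}-L\|_{\max}\le\mu\{(1+\mu)^2+2\}\,\frac{\|E\|_1}{p}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the $s$ leading eigenvectors of $A$,
and $\Pi$ the one onto the range of $L$. We must bound the symmetric matrix
$\Delta=A_{[s]}-L=PA-L$. Weyl's inequality
$|\lambda_i(A)-\lambda_i(L)|\le\|E\|_2$ gives $\lambda_s(A)\ge\lambda/2$ and
\[
\|\Delta\|_2\le\|E\|_2+\lambda_{s+1}(A)\le2\|E\|_1.
\]
Since $(\lambda/2)P\preceq A$ and $\lambda\Pi\preceq L$, the diagonal entries
of $P$ and $\Pi$ are at most $2a/\lambda=\mu/p$. Both matrices are positive
semidefinite, so
\[
\|P\|_{\max}\le\mu/p,\qquad\|\Pi\|_{\max}\le\mu/p,\qquad\|\Pi\|_1\le\mu.
\]
Now split $\Delta$ as
\begin{equation}\label{split}
\Delta=T+T'\Pi+\Pi\Delta\Pi,\qquad T=\Delta(I-\Pi).
\end{equation}
Because $L(I-\Pi)=0$, we have $T=PA(I-\Pi)=PE(I-\Pi)$. Therefore
\[
\|T+T'\Pi\|_{\max}\le(1+\mu)\|T\|_{\max}\le(1+\mu)^2\,\frac{\mu}{p}\,\|E\|_1.
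\]
Finally, the $i$th column of $\Pi$ has squared length $\Pi_{ii}\le\mu/p$, so
$\|\Pi\Delta\Pi\|_{\max}\le(\mu/p)\|\Delta\|_2\le2(\mu/p)\|E\|_1$.
\end{proof}

\begin{lemma}\label{conc}
Let $\Sigma=\E\hS$. Under Assumptions \ref{a1}--\ref{a3},
$\|\hS-\Sigma\|_{\max}=O_p(\delta)$ as $n,p\to\infty$.
\end{lemma}

\begin{proof}
Each $X_j$ is a combination of $s+1$ variables with bounded coefficients, so
$\PP(|X_j|>t)\le C\exp(-t^r/C)$. Put $\alpha=r/2\le1$. For large enough
constants $b$ and $C_0$, the centered variable $\zeta=(X_iX_j-\Sigma_{ij})/b$
then satisfies $\E\{(1+\zeta^2)e^{|\zeta|^\alpha}\}\le C_0$ for all $i,j$. Let
\[
u=3\log(np),\qquad\theta=\min\bigl\{\sqrt{\log p/n},\ u^{1-1/\alpha}\bigr\}.
\]
If $|\zeta|^\alpha\le u$, then $\theta|\zeta|\le|\zeta|^\alpha$. The
inequalities $e^x\le1+x+x^2e^{|x|}$ and $1+x+x^2>0$ thus give
\[
\E\bigl[e^{\pm\theta\zeta}\,1\{|\zeta|^\alpha\le u\}\bigr]
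\le\E\bigl[1\pm\theta\zeta+\theta^2\zeta^2e^{|\zeta|^\alpha}\bigr]
\le e^{C_0\theta^2}.
\]
By Markov's inequality, the $n$ independent copies of $\zeta$ satisfy
\[
\PP\Bigl(\Bigl|\sum_{t=1}^n\zeta_t\Bigr|>\frac{(C_0+3)\log p}{\theta}\Bigr)
\le nC_0e^{-u}+2e^{nC_0\theta^2-(C_0+3)\log p}\le\frac{C_0+2}{p^3}.
\]
Sum over the $p^2$ pairs $(i,j)$, and note that
$\log p/(n\theta)\le\sqrt{\log p/n}+u^{1/\alpha}/n=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The hypothesis $k\delta\to0$ forces $n,p\to\infty$. We have $\Sigma=L+\Sigma_K$,
where $L=B\Sigma_fB'$ has rank $s$, bounded diagonal, and
$\lambda_s(L)\ge p/C$. By Lemma~\ref{conc},
\[
\frac{\|\hS-L\|_1}{p}\le\frac{\|\Sigma_K\|_1}{p}+\|\hS-\Sigma\|_{\max}
=O_p(\delta)=o_p(1).
\]
With probability tending to one, Lemma~\ref{det} therefore applies to $A=\hS$,
with $a$ and $\mu$ bounded by constants. Hence
\begin{equation}\label{key}
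\|R-\Sigma_K\|_{\max}\le\|\hS-\Sigma\|_{\max}+\|\hS_{[s]}-L\|_{\max}
=O_p(\delta).
\end{equation}
The diagonal entries of $\Sigma_K$ lie in $[1/C,C]$, so also
$\|R^\circ-\Sigma_K^\circ\|_{\max}=O_p(\delta)$.

It remains to pass from entries to $\iota$. Write $W=\Sigma_K^\circ$. The
correlation bound gives $\|W_{SS}-I\|_1\le(k-1)/(2k-1)$ and
$\|W_{SS^c}\|_1\le ck/(2k-1)$. By the Neumann series,
$\|W_{SS}^{-1}\|_1\le(2k-1)/k\le2$, and so $\iota(W)\le c$.

Let $(G,\hG)$ be either $(W,R^\circ)$ or $(\Sigma_K,R)$, and put
$H=G_{SS}^{-1}G_{SS^c}$. In both cases $\|G_{SS}^{-1}\|_1$ and $\|H\|_1$ are
bounded, because $\Sigma_K=DWD$ with $D$ diagonal and $D,D^{-1}$ bounded. The
blocks $(\hG-G)_{SS}$ and $(\hG-G)_{SS^c}$ have $k$ rows, so their
$\|\cdot\|_1$ norms are $O_p(k\delta)=o_p(1)$. By the Neumann series again,
$\hG_{SS}$ is invertible with $\|\hG_{SS}^{-1}\|_1\le C$, with probability
tending to one. Thus
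\[
|\iota(\hG)-\iota(G)|\le\|\hG_{SS}^{-1}\hG_{SS^c}-H\|_1
=\bigl\|\hG_{SS}^{-1}\{(\hG-G)_{SS^c}-(\hG-G)_{SS}H\}\bigr\|_1=O_p(k\delta).
\]
This proves \eqref{concl}. Parts (a) and (b) follow, since
$\iota(\Sigma_K)=\iota(W)$ when the variances are equal, and
$\iota(\Sigma_K)=0$ when $\Sigma_K$ is diagonal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rg}]
Condition on $Q=I-P_Z$. The entry $(X'QX)_{ij}=\sum_{t,v}Q_{tv}X_{ti}X_{vj}$
has mean $\operatorname{tr}(Q)\Sigma_{ij}=(n-q)\Sigma_{ij}$. Terms belonging to
different unordered pairs $\{t,v\}$ are uncorrelated, because the rows are
independent and centered. The variance is therefore at most
$C\sum_{t,v}Q_{tv}^2=C(n-q)$. By Chebyshev's inequality,
$X'QX/(n-q)\inP\Sigma$, and $\iota$ is continuous at $\Sigma$.
\end{proof}

\section{Proofs for the Examples in Section \ref{sex}}

In each example, $K$ consists of independent blocks of size at most two. Its
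coordinates have uniformly bounded moments of every order, and
$\lambda_p(\Sigma_K)$ and $\operatorname{var}(K_iK_j)$ stay away from zero.
Together with $B=\one$, this gives Assumptions 1--4 of HFT apart from the tail
bound. That bound is clear for Gaussian variables and is checked below for
Example~\ref{e3}.

\begin{proof}[Proof of Example \ref{e1}]
The only nonzero correlation is $2/\sqrt{16}=1/2$, and $\iota(\Sigma_K)=2$.
Apply \eqref{concl}.
\end{proof}

\begin{proof}[Proof of Example \ref{e2}]
We have $\hS\inP I+\one\one'$. The largest eigenvalue $p+1$ of the limit is
simple, with eigenvector $\one$, so $R\inP I-\one\one'/p$. If $G=I+t\one\one'$
and $1+tk>0$, then $G_{SS}\one=(1+tk)\one$ and $G_{Sj}=t\one$ for $j\notin S$.
Hence $\iota(G)=k|t|/(1+tk)$. Take $t=1$ and $t=-1/p$.
\end{proof}

\begin{proof}[Proof of Example \ref{e3}]
The probability $\PP(|K_j|>t)$ equals $1/2$ for $0<t<1$, equals $\pi_n$ for
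$1\le t<n^2$, and vanishes afterwards. So it is at most $\exp(-t^{1/8}/2)$, and
the same bound holds for $f$.

Call an idiosyncratic entry of size $n^2$ a spike. With probability at least
\[
1-n\pi_n-n\exp\{-(p-1)\pi_n(1-\pi_n)^{n-1}\}\to1,
\]
the first column has no spike and, for every row $t$, some other column has its
only spike in row $t$. On this event let $w=(I-P_Z)x_1$. If $w=0$, then
$\iota(R)=\infty$. Otherwise choose $t$ to maximize $|w_t|$, and let $x_j$ have
its only spike in row $t$. Entries of $X$ without a spike are at most $2$ in
absolute value, so
\[
0<w'x_1\le2n|w_t|,\qquad|w'x_j|\ge(n^2-2n)|w_t|.
\]
Therefore $\iota(R)\ge|w'x_j|/(w'x_1)\ge(n-2)/2$.
\end{proof}

\end{document}
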